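# Crowdsensing Data Trading with the Optimal Regret Constant under Heterogeneous and Dependent Readings

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Crowdsensing Data Trading (CDT), a platform selects $K$ of $M$ sellers in each of $N$ rounds. A selected seller returns readings from $L$ Points of Interest (PoIs), each with the seller's unknown quality as its mean. An et al. bounded the regret of this problem by $O(MK^3\ln(NKL))$. The best known multiple-play policies attain the optimal coefficient of $\ln N$ for scalar rewards, but ignore where each reading was taken. We allow arbitrary reading laws on $[0,1]$, different across PoIs and dependent within known blocks of PoIs. We assume i.i.d. rounds, independent blocks, and a unique best set of sellers. For each $\epsilon\in(0,1/10]$, we give a mechanism whose regret is at most $(1+21\epsilon)C_\epsilon\ln_+\frac{KN}{M-K}+\mathrm{poly}(L/\epsilon)\frac{M-K}{\Delta_{\min}}$ for all $M,K,N$. Here $C_\epsilon$ is an explicit function of the laws and $\Delta_{\min}$ is the smallest gap. With $\epsilon$ tuned to the horizon, the coefficient of $\ln N$ is optimal among consistent policies when sellers are independent and qualities are below 1. It never exceeds the optimal scalar coefficient and can be smaller by an arbitrary factor. The polynomial is large, so the guarantee is theoretical.**

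***Index Terms*—Crowdsensing data trading, Multiple-play bandits, Empirical likelihood, Regret bounds**

## I. Introduction

A CDT platform buys sensing data from mobile users and must learn their qualities while trading with them. An et al. [1] modeled this task as a combinatorial bandit, followed in each round by a Stackelberg pricing game. Their main theorem bounds the regret of their mechanism CMAB-HS by $O(MK^3\ln(NKL))$. The hidden factor is $\Delta_{\max}/\Delta_{\min}^2$, where $\Delta_{\max}$ and $\Delta_{\min}$ are the largest and smallest gaps of a suboptimal set.

For scalar rewards, better bounds are known. The factor $K^3$ can be removed [2], [3]. The optimal coefficient of $\ln N$ [4] is attained for Bernoulli rewards [5], and for one-parameter exponential families and finitely supported laws [6]. Two difficulties remain.

The first is that a seller returns a vector. A policy that averages or pools the readings loses the information that some PoIs are more reliable than others. A policy that counts them as $L$ independent samples is overconfident when they share a disturbance.

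The second is that the coefficients in [4]–[6] are established for a fixed market as $N\to\infty$. In a large market, many poor sellers are tried at once and may displace sellers far better than the $K$-th best. Counting the selections of poor sellers therefore does not determine the regret.

Example: A seller photographs an indoor site and several outdoor sites. The indoor reading reveals the camera's quality almost exactly. The outdoor readings are noisy and move together with the weather. The platform does not know in advance which site is the reliable one.

We address both difficulties with FEL-HS, a mechanism based on Forgetful Empirical Likelihood. It tests each candidate quality against all PoIs jointly, keeps its confidence threshold constant, and slowly discounts old evidence. Under the model of Sec. II, our contributions are as follows:

1) For markets with a unique best set, we prove a finite-time bound whose coefficient reflects the information in the whole reading vector. For fixed $L$ and $\epsilon$, the remainder is $O((M-K)/\Delta_{\min})$, uniformly over all laws and all $M,K,N$ (Theorem 10).
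2) With horizon-dependent tuning, the limiting coefficient is exactly optimal for independent sellers with qualities below 1 (Corollary 11, Theorem 14). It can beat the optimal scalar coefficient by any factor.
3) The factor $\ln\frac{KN}{M-K}$ is also necessary as the market grows, provided it tends to infinity and is $o(N)$. This holds for every common law of the poor sellers, in the worst case over the good sellers, among uniformly consistent policies (Theorem 14).

Sec. II gives the model, Sec. III the mechanism, and Sec. IV the analysis. Sec. V discusses earlier work, and Sec. VI concludes. We report no experiments.

## II. System Overview, Modeling, and Problems

### A. System Overview

**Definition 1 (Seller, Reading, and Block).** There are $M$ sellers. In round $t$, seller $i$ has a reading vector $X_i^t\in[0,1]^L$ with unknown law $\nu_i$. Every coordinate has the same mean $q_i$, the seller's quality. The arrays $(X_i^t)_{i\le M}$ are i.i.d. over rounds, and different sellers may be dependent. The PoIs are partitioned into known *blocks*. Under each $\nu_i$, the subvectors of different blocks are independent.

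With a single block, the readings of a seller may be arbitrarily dependent. With singleton blocks, they are independent but need not be identically distributed.

**Definition 2 (Regret and Gaps).** In each round, the platform uses past observations and private randomness to select a set $S^t$ of $K$ sellers, where $1\le K<M$. It then observes their vectors. Label the sellers so that $q_1\ge\dots\ge q_M$. The regret is
$$Reg=L\,\mathbb E\sum_{t=1}^N\Big(\sum_{j\le K}q_j-\sum_{i\in S^t}q_i\Big).$$
The $D=M-K$ sellers $i>K$ are called *inferior*. Put $\Delta_i=q_K-q_i$ and $\Delta_{\min}=\Delta_{K+1}$. Let $\Gamma=\sum_{i>K}1/\Delta_i$, and let $\bar\Delta=D/\Gamma\le1$ be the harmonic mean gap.

As the bound of [1] does, our bounds require $\Delta_{\min}>0$, except in Theorem 12. A policy, which may depend on $N$, is *consistent* if $Reg=o(N^a)$ for every $a>0$ on every instance, ties included.

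### B. Modeling the Information in a Reading Vector

We write $\|\cdot\|$ for the $\ell_1$ norm, $\mathbf 1$ for the all-ones vector, and $\ln_+x=\max\{0,\ln x\}$.

**Definition 3 (Bet).** For a bet $\lambda\in\mathbb R^L$, a level $x\in[0,1]$, and a block $b$, let
$$f_b=1+\sum_{l\in b}\lambda_l(x-X_l),\qquad \phi(\lambda,x,X)=\sum_b\ln f_b .$$
The bet is *admissible at $x$* if every $f_b$ is positive on $[0,1]^L$ and every block sum $s_b=\sum_{l\in b}\lambda_l$ is nonnegative.

The function $\phi$ is concave in $\lambda$ and vanishes at $\lambda=0$. Raising $x$ keeps an admissible bet admissible and does not decrease $\phi$. Moreover,
$$\langle\lambda,x\mathbf 1-X\rangle-\|\lambda\|^2\le\phi(\lambda,x,X)\le\langle\lambda,x\mathbf 1-X\rangle,\tag{1}$$
where the left inequality requires $\|\lambda\|\le1/2$.

**Definition 4 (Information).** For an inferior seller, let
$$I_i=\sup\{\mathbb E_{\nu_i}\phi(\lambda,q_K,X):\lambda\text{ admissible at }q_K\}.$$
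For $\epsilon\in(0,1/10]$, define $I_i^\epsilon$ in the same way at the level $q_K-\epsilon\Delta_i$, with the extra constraint $\|\lambda\|\le L\Delta_i/\epsilon^3$. Set
$$C^*=\sum_{i>K}\frac{L\Delta_i}{I_i},\qquad C_\epsilon=\sum_{i>K}\frac{L\Delta_i}{I_i^\epsilon}.$$

For a scalar law $\nu$, let $\mathcal K_{\inf}(\nu,x)$ be the infimum of $\mathrm{KL}(\nu,\nu')$ over laws $\nu'$ on $[0,1]$ with mean above $x$. When $L=1$, Definition 4 is the dual formula of Honda and Takemura [7] for $\mathcal K_{\inf}(\nu_i,q_K)$. With singleton blocks, $I_i$ is the sum of these quantities over the PoIs.

The *scalar coefficient* is $C^*$ with $I_i$ replaced by $\mathcal K_{\inf}$ of the law of the seller's average reading. It is the classical optimum for a platform that sees only each seller's revenue.

## III. The FEL-HS Data Trading Mechanism

### A. Unknown Seller Selection

Fix $\epsilon\in(0,1/10]$ and set
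$$H=L^3\epsilon^{-18},\qquad\beta=\frac1{(1-4\epsilon)H},\qquad\alpha=\min\{1,D/K\}.$$
We have not tried to minimize $H$.

Each seller has a clock, starting at $\tau_i^0=0$. If the seller is excluded from round $t$ with probability $p_i^t$, the clock advances to
$$\tau_i^t=\tau_i^{t-1}+\alpha(1-p_i^t)+p_i^t.\tag{2}$$
Thus $\alpha t\le\tau_i^t\le t$. In round $t$, a vector observed in round $s<t$ has weight $(\tau_i^s/\tau_i^t)^\beta$.

Drop the indices $i,t$. Let $n$ be the total weight, $v=n+1$, and $\bar q$ the weighted mean of the average readings. Let $\ell(\lambda,x)$ be the weighted sum of $\phi(\lambda,x,\cdot)$ over the observed vectors. Define
$$\begin{aligned}
\mathcal E(x)&=\sup\{\ell(\lambda,x):\lambda\text{ admissible at }x,\ \|\lambda\|\le H/\sqrt v\},\\
U&=\inf\big(\{x\in[\bar q,1]:\mathcal E(x)\ge H-x\}\cup\{1\}\big),\\
\hat q&=U+v^{-1/2}.
\end{aligned}\tag{3}$$
A seller with no observations has $U=1$.

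The index $\hat q_i^t$ depends on $p_i^t$ through (2). The platform chooses $p^t\in[0,1]^M$ so that
$$\sum_ip_i^t=D,\qquad \hat q_j^t\le\hat q_i^t\ \text{ whenever }p_j^t>0\text{ and }p_i^t<1.\tag{4}$$
If $K\le M/2$, all clocks equal $t$, and it suffices to select the $K$ largest indices.

A solution also exists in general. Multiplying all weights by $c\ge1$ leaves $\bar q$ unchanged and multiplies $\mathcal E(x)$ by a factor in $[1,c]$. For the lower end, replace $\lambda$ by $\lambda/\sqrt c$ and use concavity. Since $\mathcal E$ is nondecreasing in $x$, the value $U$ falls by at most $(c-1)H$. Hence $\hat q_i$ is continuous and nondecreasing in $p_i$. Any minimizer of $\sum_i\int_0^{p_i}\hat q_i(r)\,dr$ over $p\in[0,1]^M$ with $\sum_ip_i=D$ therefore satisfies (4).

### B. Determining the Incentive Strategy

Selection does not use prices, and the readings do not depend on sensing times. The pricing game of [1] can therefore follow each selection without affecting our results. We prove nothing new about that game.

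One caution applies to its closed form. In the notation of [1], the platform's profit is $(p^J-p-\lambda)(Ap-B)-\theta(Ap-B)^2$. The last term in the parentheses of Eq. (21) there should thus be $-B$.

### C. The Detailed Algorithm

```
Algorithm 1: The FEL-HS Mechanism
Input: M, K, L, the blocks, epsilon
1  Set every clock to 0;
2  for t = 1, 2, ... do
3      Find exclusion probabilities p satisfying (2)-(4);
4      Advance the clocks by (2);
5      Draw exactly K sellers, including seller i with
       probability 1 - p_i (e.g., by systematic sampling);
6      Play the pricing game with these sellers;
7      Store their reading vectors with their clock values;
```

For a fixed $\epsilon$, the algorithm does not need to know $N$.

### D. An Illustrative Example

Take two independent PoIs and $q_K=\frac12+\Delta$, with $\Delta\le\frac18$. Suppose each inferior seller reads a fair coin at the first PoI and the constant $\frac12$ at the second. Betting on the second PoI gives $I_i\ge\ln\frac1{1-2\Delta}\ge2\Delta$. Hence $C^*\le D$.

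The average reading is uniform on $\{\frac14,\frac34\}$. Moving mass $2\Delta$ upward raises its mean to $q_K$, at divergence $-\frac12\ln(1-16\Delta^2)\le16\Delta^2$. The scalar coefficient is therefore at least $D/(8\Delta)$, and its ratio to $C^*$ is unbounded as $\Delta\to0$.

## IV. Performance Analysis

### A. Online Performance Analysis

Write $c_i=\Delta_i/I_i^\epsilon$ and $\Delta_i'=(1-\epsilon)\Delta_i$.

**Lemma 5.** *For every inferior seller:*

*(a) $\epsilon^3/(L\Delta_i)\le c_i\le5/\Delta_i$.*

*(b) $\liminf_{\epsilon\to0}I_i^\epsilon\ge I_i$.*

*(c) With singleton blocks, $I_i^\epsilon\ge2L(1-8\epsilon)\Delta_i'^2$.*

*Proof.* (a) The right side of (1) gives $I_i^\epsilon\le L\Delta_i^2/\epsilon^3$. The left side, with $\lambda=\Delta_i'\mathbf 1/(2L)$, gives $I_i^\epsilon\ge\Delta_i'^2/4$.

(b) A fixed bet admissible at $q_K$ is allowed in $I_i^\epsilon$ for all small $\epsilon$, and its value converges.

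(c) Put $x=q_i+\Delta_i'$ and bet the same $\theta\ge0$ on every PoI. Suppose first that $\Delta_i\ge\epsilon$. Since $1-x\ge\epsilon\Delta_i$, every $\theta<1/(1-x)$ is allowed. By concavity in $X_l$, each PoI contributes at least its value under the Bernoulli law of mean $q_i$. The supremum of that value is the Bernoulli divergence $\mathrm{kl}(q_i,x)\ge2\Delta_i'^2$.

If $\Delta_i<\epsilon$, take $\theta=4\Delta_i'$. Use $\ln(1+w)\ge w-w^2/(2-8\epsilon)$ for $|w|\le4\epsilon$, together with $\mathbb E(x-X_l)^2\le\frac14+\epsilon^2$. Each PoI contributes at least $2\Delta_i'^2\big(2-\frac{1+4\epsilon^2}{1-4\epsilon}\big)\ge2\Delta_i'^2(1-8\epsilon)$. □

In Lemmas 6–9 we fix one seller and write the round as a subscript. Let $\chi_t$ indicate selection, and put
$$d_t=\tau_t-\tau_{t-1}\ge p_t,\qquad\rho_t=\tau_{t-1}/\tau_t,\qquad\gamma_t=\rho_t^\beta .$$
Round $t$ first multiplies all weights by $\gamma_t$. If $\chi_t=1$, it then adds a vector of weight 1. Statistics with subscript $t$ are taken between these two steps, so they are determined by earlier rounds. Sums over $t$ run from 1 to $N$.

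Let $\Theta$ be the convex set of all bets whose factors $f_b$ are positive on the cube at the true level $q$, with no sign constraint. Write $\ell_t(\lambda)=\ell_t(\lambda,q)$. The next lemma shows that strong false evidence does not last long.

**Lemma 6.** *Let $g>0$ be nonincreasing, with $v^2g(v)$ nondecreasing. Put $H_0=(1-3\epsilon)H$ and $H_1=(1-2\epsilon)H$. For every $\lambda\in\Theta$,*
$$\mathbb E\sum_td_tg(v_t)e^{\ell_t(\lambda)}\mathbb 1\{\ell_t(\lambda)\ge H_1\}\le\frac{3e^{H_0}}\epsilon\,\mathbb E\sum_td_tg(v_t).$$

*Proof.* Let $F_t=g(v_t)e^{\ell_t}$, and let $F_t^+$ be its value at the end of round $t$. The factors $f_b$ are independent with mean 1, and $g$ is nonincreasing. Hence $\mathbb E[\tau_tF_t^+]\le\mathbb E[\tau_tF_t]$. By telescoping, it suffices to prove
$$\tau_tF_t-\tau_{t-1}F_{t-1}^+\le d_tg(v_t)\big(3e^{H_0}-\epsilon e^{\ell_t}\mathbb 1\{\ell_t\ge H_1\}\big).\tag{5}$$
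For $t=1$ this holds because $\tau_0=0$ and $\ell_1=0$.

For $t\ge2$, the value of $v$ before discounting is at most $v_t/\gamma_t$. The left side of (5) is thus at most $\tau_tg(v_t)G$, where, dropping subscripts,
$$G=e^\ell-\rho\gamma^2e^{\ell/\gamma}.$$
If $\ell\le0$, then $e^\ell-e^{\ell/\gamma}\le1-\gamma$. Since $\gamma^2\ge\rho$, we get $G\le(1-\gamma)+(1-\rho^2)\le3(1-\rho)$.

If $\ell>0$, the inequality $1/\gamma\ge1+\beta\ln(1/\rho)$ gives
$$G\le e^\ell(1-\rho^{-k}),\qquad k=\beta(\ell-2)-1\ge-2.$$
For $\ell<H_0$, this is at most $2e^{H_0}(1-\rho)$. For $\ell\ge H_0$, we have $k\ge0$, so $G\le-ke^\ell(1-\rho)$. For $\ell\ge H_1$, we also have $k\ge\epsilon$. Since $\tau_t(1-\rho_t)=d_t$, (5) follows. □

We next bound underestimation in the rounds where the seller is excluded.

**Lemma 7.** *Let $y_t=(\hat q_t-q)_+$. For every $z>0$,*
$$\mathbb E\sum_tp_t(q-\hat q_t-z)_+\le\frac1H\Big(\frac\alpha z+O_z\Big),\qquad O_z=\mathbb E\sum_tp_t\min\{y_t,\,y_t^2/z\}.$$

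*Proof.* Define
$$\psi(v)=v^{-1/2}\min\{1,1/(z^2v)\},\qquad W=\mathbb E\sum_td_t\psi(v_t).$$
Call a round *low* if $U_t<q$. In a low round put $\zeta=\sqrt v\,(q-\bar q)>0$ and $Y=\max\{H,\zeta/4\}$. Let
$$Q=\mathbb E\sum_{t\text{ low}}d_t\psi(v_t)(4Y_t)^3 .$$
If $q-\hat q>z$, the round is low and $z<q-\hat q\le\zeta/\sqrt v$. Then $z^2v\le(4Y)^2$, so $q-\hat q\le\psi(v)(4Y)^3$. The left side of the lemma is therefore at most $Q$.

*Step 1: many bets win in a low round.* There is a bet $\lambda_1\in\Theta$ with $\|\lambda_1\|\le H/\sqrt v$ and $\ell(\lambda_1)\ge Y-2$. If $Y=H$, this follows from (3) and monotonicity in the level. Otherwise $v\ge\zeta^2\ge2$, and (1) shows that $\lambda_1=\mathbf 1/(2L\sqrt v)$ works.

By (1), $\ell\ge-1/4$ on at least half of the ball of radius $1/(2\sqrt v)$ about 0. Map that half by $\lambda\mapsto(1-\epsilon)\lambda_1+\epsilon\lambda$. By concavity, the image $\mathcal A\subset\Theta$ satisfies
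$$\ell\ge(1-\epsilon)Y-2\ge H_1,\qquad\|\lambda\|\le H/\sqrt v\qquad\text{on }\mathcal A.$$
Its volume is at least $\frac12\big(\epsilon/(2\sqrt v)\big)^L\omega$, where $\omega$ is the volume of the unit ball.

*Step 2: mixing over bets.* Let $\mu(d\lambda)=\|\lambda\|^{1-L}d\lambda/(L\omega)$. The image of $\mu$ under the norm is Lebesgue measure on $(0,\infty)$. The functions
$$g_\lambda(v)=\frac{\sqrt v\,\psi(v)}{1+v\|\lambda\|^2}$$
satisfy the hypotheses of Lemma 6, and $\int_\Theta g_\lambda(v)\,d\mu\le\frac\pi2\psi(v)$. In a low round, Step 1 gives
$$\int_{\mathcal A}g_\lambda(v)e^{\ell(\lambda)}d\mu\ge\frac{(\epsilon/2)^L}{4e^2LH^{L+1}}\,\psi(v)e^{(1-\epsilon)Y}\ge H^{-4L}\psi(v)e^{(1-\epsilon)Y}.$$
Integrate Lemma 6 over $\Theta$. Using $Y\ge H\ge3\pi/(2\epsilon)$, we obtain
$$\mathbb E\sum_{t\text{ low}}d_t\psi(v_t)e^{2\epsilon Y_t}\le H^{5L}W.$$
Since $\epsilon\sqrt H\ge5L$ and $\ln Y\le\sqrt Y$, we have $e^{2\epsilon Y}\ge Y^{10L}\ge100H^{5L+1}(4Y)^3$. Hence
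$$Q\le W/(100H).\tag{6}$$

*Step 3: bounding $W$.* In a round that is not low, $y\ge v^{-1/2}$. Since $\psi(v)\le\min\{v^{-1/2},1/(zv)\}$, it follows that
$$\mathbb E\sum_tp_t\psi(v_t)\le O_z+Q.$$

Now consider $\Psi(v)=\int_v^\infty\psi$, which lies in $[0,4/z]$. A selection lowers $\Psi$ by at least $\psi(2v)\ge\psi(v)/3$. For $t\ge2$, discounting lowers $v$ by at most
$$(t-1)(1-\gamma_t)\le(t-1)\beta d_t/\tau_{t-1}\le\beta d_t/\alpha.$$
It therefore raises $\Psi$ by at most $\beta d_t\psi(v_t)/\alpha$. Summing these changes gives
$$\alpha\,\mathbb E\sum_t(1-p_t)\psi(v_t)\le12\alpha/z+3\beta W.$$
By (2), $W\le12\alpha/z+3\beta W+O_z+Q$. With (6), this yields $W\le24\alpha/z+2O_z$. Applying (6) once more proves the lemma. □

We now bound overestimation in the rounds where the seller is selected. Let $V_i=\mathbb E\sum_t\chi_tv_t^{-1/2}$.

**Lemma 8.** *(a) For every seller,*
$$\mathbb E\sum_t\chi_ty_t\le4\sqrt H\,V_i,\qquad\mathbb E\sum_t\chi_ty_t^2=O(H)\,\mathbb E\sum_t\chi_t/v_t .$$

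*(b) For an inferior seller with $\Delta_i>0$, put*
$$B_i(v)=\min\Big\{\frac{Hc_i}{(1-\epsilon)^3v},\ 3\sqrt{H/v}\Big\}.$$
*There are variables $e_t\ge0$ such that*
$$y_t\le\max\{\Delta_i',B_i(v_t)\}+e_t,\qquad\mathbb E\sum_t\chi_te_t\le29L\epsilon^{-4}V_i .$$

*Proof.* Take a bounded function of the reading vector with variance $\sigma^2$, and let $Z_t$ be the weighted sum of its centered values. For $a\in\{\frac12,1\}$, discounting does not increase $Z^2v^{-a}$. After a selection, the conditional mean of this quantity is
$$(Z^2+\sigma^2)(v+1)^{-a}\le Z^2v^{-a}-\tfrac14Z^2v^{-1-a}+\sigma^2v^{-a}.$$
Summing gives the first inequality below. Cauchy–Schwarz, with $a=\frac12$, gives the second:
$$\mathbb E\sum_t\chi_tZ_t^2v_t^{-1-a}\le4\sigma^2\,\mathbb E\sum_t\chi_tv_t^{-a},\qquad\mathbb E\sum_t\chi_t\frac{|Z_t|}{v_t}\le2\sigma V_i.\tag{7}$$

(a) Let $Z$ correspond to the average reading, for which $\sigma\le1/2$. If $n\le4H$, then $U-q\le1\le3\sqrt{H/v}$. Otherwise put $\theta=\sqrt{H/n}$. The bet $\theta\mathbf 1/L$ is allowed in (3), and (1) gives $U\le\bar q+2\theta$. In both cases,
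$$y\le3\sqrt{H/v}+v^{-1/2}+2|Z|/v.\tag{8}$$
Both claims follow from (7) and (8).

(b) Let $x=q+\Delta_i'$. Choose a bet allowed in $I_i^\epsilon$ with value at least $(1-\epsilon)I_i^\epsilon$, and multiply it by $1-\epsilon$. Call the result $\lambda$, and its value $I$. Its factors are at least $\epsilon$. Concavity, Lemma 5(a), and (1) give
$$I\ge(1-\epsilon)^2I_i^\epsilon\ge\Delta_i^2/7,\qquad I\le\Delta_i'\sum_bs_b,\qquad|\phi(\lambda,x,\cdot)|\le L\Delta_i\epsilon^{-4}.$$
Let $Z'$ be the centered weighted sum for $(\Delta_i/I)\phi(\lambda,x,\cdot)$, a function bounded by $7L\epsilon^{-4}$. Set
$$e=v^{-1/2}+2(|Z|+|Z'|)/v.$$
The bound on $\mathbb E\sum_t\chi_te_t$ follows from (7).

If $3\sqrt{H/v}\le\max\{\Delta_i',B_i(v)\}$, the claim follows from (8). Otherwise $B_i(v)$ equals its first expression, and $\Delta_i\le4\sqrt{H/v}$. If also $n<1/\epsilon$, then $B_i(v)\ge1$ by Lemma 5(a), and the claim is immediate. We may thus assume $n\ge(1-\epsilon)v$.

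Let $\bar\phi=\ell(\lambda,x)/n$ and $\delta=(\Delta_i'/I)(H/n-\bar\phi)_+$. We show that
$$U\le\max\{\bar q,\ x+\delta/(1-\epsilon)\}.\tag{9}$$
This is trivial if $\delta\ge(1-\epsilon)(1-x)$. Otherwise $s_b\delta\le1-\epsilon$ for every block, because positivity at $X=\mathbf 1$ gives $s_b(1-x)<1$.

Divide $\lambda$ on each block by $1-s_b\delta$. At the level $x+\delta$, the new bet has factors $f_b/(1-s_b\delta)$, so it is admissible there. Its norm is at most $L\Delta_i\epsilon^{-4}\le H/\sqrt v$. Its weighted value is at least $n(\bar\phi+\delta\sum_bs_b)\ge H$. This proves (9).

Finally,
$$\Delta_i'+\frac\delta{1-\epsilon}\le\max\Big\{\Delta_i',\frac{\Delta_iH}{In}\Big\}+\frac{|Z'|}n,\qquad\frac{\Delta_iH}{In}\le B_i(v).$$
Together with (9), this gives the claim. □

The last lemma converts sums over selections into integrals over the clock. For $0<r\le\tau_N$, let
$$n(r)=\sum_{s:\,\tau_s<r}\chi_s(\tau_s/r)^\beta,$$
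and let $n(r)=0$ for $r>\tau_N$. Let $m$ be the total weight at the end of round $N$.

**Lemma 9.** *Let $h\ge0$ be nonincreasing and integrable near 0. On every sample path,*
$$\sum_t\chi_th(v_t)\le\int_0^mh+\beta\int_0^Nn(r)h(n(r))\frac{dr}r,$$
*with equality for $h\equiv1$. The integrand is 0 when $n(r)=0$. Moreover, $\sum_{i>K}n_i(r)\le Kr$.*

*Proof.* Track $\int_0^nh$. A selection raises it by at least $h(n+1)=h(v)$. Between selections, $dn/dr=-\beta n/r$. Adding the changes gives the first claim.

The vectors counted in $n_i(r)$ come from rounds $s<r/\alpha$. Each round selects at most $\min\{K,D\}=\alpha K$ inferior sellers, which gives the second claim. □

**Theorem 10.** *Under Definition 1, suppose $\Delta_{\min}>0$. For every $\epsilon\in(0,1/10]$ and all $M,K,L,N$, FEL-HS satisfies*
$$Reg\le(1+21\epsilon)\,C_\epsilon\ln_+\frac{KN\bar\Delta^2}{M-K}+41LH\,\frac{M-K}{\Delta_{\min}}.$$

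*Proof.* In each round, pair every selected seller $i>K$ with a distinct excluded seller $j\le K$. Then
$$R:=Reg/L=\mathbb E\sum_{\rm pairs}(q_j-q_i).$$
By (4), $\hat q_j\le\hat q_i$ almost surely. Each pair therefore satisfies
$$\Delta_i\le q_j-q_i\le y_i+(q_j-\hat q_j)_+,\qquad y_j\le y_i.\tag{10}$$
Let $T$ be the expected number of pairs, and let $V=\sum_{i>K}V_i$. Sum Lemma 7 over $j\le K$, then apply $y_j\le y_i$ and Lemma 8(a):
$$\mathbb E\sum_{\rm pairs}(q_j-\hat q_j)_+\le zT+\frac{\alpha K}{Hz}+V.\tag{11}$$

Insert Lemma 8(b) into (10). When $B_i\le\Delta_i'$, use $q_j-q_i-\Delta_i'\ge\epsilon(q_j-q_i)$. In all cases,
$$q_j-q_i\le B_i\mathbb 1\{B_i>\Delta_i'\}+\epsilon^{-1}\big(e_i+(q_j-\hat q_j)_+\big).$$
Take $z=\epsilon^2\Delta_{\min}$ and $A=30L\epsilon^{-5}$. Since $\Delta_{\min}T\le R$ and $\alpha K\le D$,
$$(1-\epsilon)R\le\mathbb E\sum_{\rm pairs}\Big(B_i(v_i)\mathbb 1\{B_i(v_i)>\Delta_i'\}+Av_i^{-1/2}\Big)+\frac D{\Delta_{\min}}.$$

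The terms $Av_i^{-1/2}$ that are at most $\epsilon\Delta_i$ contribute at most $\epsilon R$. Each remaining one is at most $A^2/(\epsilon\Delta_iv_i)$. By Lemma 5(a) and $H\ge900L^3\epsilon^{-15}$, this is at most $\epsilon Hc_i/v_i$. Such a term is also at most $\sqrt{H/v_i}$. These remaining terms and the terms $B_i\mathbb 1\{B_i>\Delta_i'\}$ vanish for $v_i>16H/\Delta_i^2$.

Put $\kappa=(1-\epsilon)^{-3}+\epsilon$ and
$$h_i(v)=\min\{\kappa Hc_i/v,\ 4\sqrt{H/v}\}\,\mathbb 1\{v\le16H/\Delta_i^2\}.$$
We have shown that
$$(1-2\epsilon)R\le\mathbb E\sum_{i>K}\sum_t\chi_i^th_i(v_i^t)+D/\Delta_{\min}.$$

Now apply Lemma 9. We have $\int_0^\infty h_i\le32H/\Delta_i$. With $c=\sum_{i>K}c_i$, Cauchy–Schwarz gives
$$\sum_{i>K}n_i(r)h_i(n_i(r))\le\min\{\kappa Hc,\,4\sqrt{HDKr}\}=\kappa Hc\min\{1,\sqrt{r/r_0}\},$$
where $r_0=\kappa^2Hc^2/(16DK)$. Lemma 5(a) gives $r_0\ge\Gamma^2/(DK)$. Also,
$$\int_0^N\min\{1,\sqrt{r/r_0}\}\,\frac{dr}r\le2+\ln_+\frac N{r_0}.$$
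Consequently,
$$(1-2\epsilon)R\le\frac{\kappa c}{1-4\epsilon}\Big(2+\ln_+\frac{KN\bar\Delta^2}D\Big)+32H\Gamma+\frac D{\Delta_{\min}}.$$
The function $\kappa/((1-2\epsilon)(1-4\epsilon))$ is convex in $\epsilon$. It equals 1 at 0 and is below $3.1$ at $1/10$, so it is at most $1+21\epsilon$. The theorem follows from $Lc=C_\epsilon$, $c\le5\Gamma$, and $\Gamma\le D/\Delta_{\min}$. □

From now on, let $\Lambda=\ln(KN/D)$.

**Corollary 11.** *Suppose $\Delta_{\min}>0$.*

*(a) With singleton blocks and absolute implied constants,*
$$Reg\le(1+O(\epsilon))\frac{M-K}{2\Delta_{\min}}\ln_+\frac{KN\Delta_{\min}^2}{M-K}+O\Big(LH\frac{M-K}{\Delta_{\min}}\Big).$$

*(b) Let $M,K,N$ vary with $\Lambda\to\infty$, and let the laws $\nu_i$ come from a fixed finite collection. With $\epsilon=\min\{1/10,\Lambda^{-1/20}\}$,*
$$Reg\le(C^*+o(D))\Lambda.$$
*In particular, $\limsup_{N\to\infty}Reg/\ln N\le C^*$ on every fixed instance.*

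*Proof.* For (a), apply Lemma 5(c). Then use $\bar\Delta\ge\Delta_{\min}$ and the fact that $x\mapsto(2+\ln_+(ax^2))/x$ is nonincreasing for every $a>0$.

For (b), we have $H=o(\Lambda)$. Only finitely many pairs $(\nu_i,q_K)$ occur, so the gaps are bounded away from 0 and Lemma 5(b) applies uniformly. □

Part (a) is the direct counterpart of the bound in [1]. The factor $K^3\Delta_{\max}/\Delta_{\min}$ is gone. The mechanism also remains safe when qualities are tied.

**Theorem 12.** *Under Definition 1, with ties allowed and $J=\min\{K,D\}$,*
$$Reg\le17L\sqrt{HDJN}+7LD\sqrt{N\ln_+(K/D)}.$$
*On every fixed instance, $Reg=O(H\ln N)$. Hence the tuned mechanism of Corollary 11(b) is consistent.*

*Proof.* Inequalities (10) and (11) do not need positive gaps. Taking $z=N^{-1/2}$ and using $T\le JN$ gives $R\le5\sqrt H\,V+2J\sqrt N$.

Bound $V$ by Lemma 9 with $h(v)=v^{-1/2}$. The terminal terms and the range $r\le\alpha N$ contribute at most $(2+2\beta)\sqrt{DJN}$. The case $h\equiv1$ gives $\beta\int n_i\,dr/r\le N$. By Cauchy–Schwarz, the range $\alpha N\le r\le N$ then contributes at most $D\sqrt{\beta N\ln(1/\alpha)}$. Since $\beta H\le5/3$, the first bound follows.

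For the second, we may assume that the qualities are not all equal. Let $4z$ be their smallest positive difference. By (10) and $y_i\le z+y_i^2/z$, every pair satisfies
$$(q_j-q_i)/2\le y_i^2/z+(q_j-\hat q_j-z)_+.$$
Lemmas 7 and 8(a), with $y_j\le y_i$, give $R=O\big(1+H\,\mathbb E\sum_{i>K}\sum_t\chi_i^t/v_i^t\big)$. Apply Lemma 9 with $h(v)=\min\{1,1/v\}$, noting that $n(r)=0$ for $r\le\alpha$. Each inner sum is at most $1+\ln N+\beta\ln(N/\alpha)$. □

For fixed $L$ and $\epsilon$, the first bound has the same order as the minimax bound of [3].

### B. The Optimality Analysis

**Lemma 13.** *Suppose $q_i<q_K<1$. For every $\delta>0$, some law $\nu'$ allowed by Definition 1 has quality above $q_K$ and satisfies $\mathrm{KL}(\nu_i,\nu')\le I_i+\delta$.*

*Proof.* Work on one block, with law $\nu$, and put $x=q_K$. For small $a>0$, let $\tilde\nu$ be the mixture of $\nu$, with weight $1-a$, and the uniform law on the vertices of the cube.

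Since $0<x<1$, the bets whose factor $f$ is positive on the cube form a bounded open set. On this set, $\mathbb E_{\tilde\nu}\ln f$ tends to $-\infty$ at the boundary, so it has an interior maximizer. At the maximizer,
$$\mathbb E_{\tilde\nu}[(x\mathbf 1-X)/f]=0.$$
Taking the inner product with the bet gives $\mathbb E_{\tilde\nu}[1/f]=1$. Thus $\tilde\nu/f$ is a probability law with mean $x\mathbf 1$.

Mix this law, with weight $1-a$, with the point mass at $\mathbf 1$. All coordinate means become $(1-a)x+a>x$. The divergence of $\nu$ from the mixture is at most $\mathbb E_\nu\ln f-2\ln(1-a)$. If the block sum of the bet is negative, then $\mathbb E_\nu\ln f<0$ by (1), and we may replace the bet by 0 in this bound.

The product over blocks has divergence at most $I_i-2L\ln(1-a)$. Choose $a$ small. □

Applying the data-processing inequality to the average reading now shows that $C^*$ never exceeds the scalar coefficient. If $q_K=1$, this is trivial, since $I_i=\infty$.

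**Theorem 14.** *Let the sellers be independent.*

*(a) On every fixed instance with $q_{K+1}<q_K<1$, every consistent policy has*
$$\liminf_{N\to\infty}Reg/\ln N\ge C^*.$$

*(b) Let $M,K,N$ vary with $\Lambda\to\infty$ and $\Lambda=o(N)$. Suppose a policy is uniformly consistent: for every finite collection of laws, its worst regret over instances with $\Delta_{\min}>0$ built from that collection is at most $De^{o(\Lambda)}$. Fix a law $\nu$ of quality $q$, a gap $\Delta\in(0,1-q)$, and $\eta>0$. Then eventually there is an instance, built from three fixed laws, in which all inferior sellers have law $\nu$ and gap $\Delta$, and*
$$Reg\ge(1-\eta)C^*\Lambda.$$

*Proof.* Fix $\delta\in(0,1)$. Let $T_i$ count the selections of an inferior seller $i$. Let $\mathbb P'$ refer to the instance in which its law is replaced by the law $\nu'$ of Lemma 13, of quality $q'>q_K$. Put
$$k=\lfloor(1-\delta)\Lambda/(I_i+2\delta)\rfloor=o(N).$$
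By the strong law, with probability tending to 1 the log-likelihood ratio stays below $k(I_i+2\delta)$ throughout the seller's first $k$ vectors. The change of measure of [8] gives
$$\mathbb P(T_i\le k)\le e^{(1-\delta)\Lambda}\,\mathbb P'(T_i\le k)+o(1).$$
It suffices to show that
$$\mathbb P'(T_i\le k)\le e^{-(1-o(1))\Lambda}.\tag{12}$$
Indeed, then $\mathbb ET_i\ge(1-o(1))k$. Both claims follow from $Reg\ge L\sum_{i>K}\Delta_i\mathbb ET_i$ by taking $\delta$ small.

(a) Under $\mathbb P'$, every round without seller $i$ costs at least $L(q'-q_K)$. Consistency and Markov's inequality give (12), since $\Lambda\sim\ln N$.

(b) Take $D$ sellers of law $\nu$, one seller with constant readings $q+\Delta$, and $K-1$ sellers of law $\nu'$. Relabel the sellers uniformly at random before running the policy. This averages the regret over relabelings and treats sellers with equal laws alike.

Under $\mathbb P'$, the best set consists of the $K$ sellers of law $\nu'$. Each exclusion of one of them costs at least $L(q'-q-\Delta)$. By symmetry,
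$$KL(q'-q-\Delta)(N-k)\,\mathbb P'(T_i\le k)\le De^{o(\Lambda)},$$
which is (12). Some relabeling has at least the average regret. □

By Corollary 11(b) and Theorem 12, tuned FEL-HS belongs to both classes of policies and matches both lower bounds.

## V. Related Works

We review the closest work in two groups.

**Multiple-play bandits:** Anantharam et al. [4] found the optimal asymptotic coefficient in parametric scalar models. Komiyama et al. [5] attained it by Thompson sampling, and Luedtke et al. [6] by KL-UCB. Asymptotic optimality with an unknown matroid constraint is studied in [9]. For finite horizons, Kveton et al. [2] proved a bound with leading term $\sum_i16\ln N/\Delta_i$. Zimmert et al. [3] proved $O(\sum_i(\ln N+\ln^2M)/\Delta_i)$, together with minimax adversarial regret. Computationally cheaper methods appear in [10], [11]. These works treat scalar rewards. Unlike [3] and [11], we give no adversarial guarantee.

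**Optimal indices and structured observations:** That the best coefficient is governed by a divergence to the nearest alternative is due to Lai and Robbins [8] and Burnetas and Katehakis [12]. Theorem 14(a) applies their argument. General single-play treatments include [13], [14], and auxiliary observations serve as control variates in [15]. For one play, [16], [17] combine asymptotic optimality with minimax regret.

Our index builds on empirical-likelihood indices [7], [18] and on empirical likelihood with several estimating equations [19]. Discounted UCB was proposed by Kocsis and Szepesvári for changing environments and analyzed in [20]. We use slow discounting in a stationary market to control the cost of displaced sellers. The proofs also use the method of mixtures [21], the shrinking argument for universal portfolios [22], and self-bounding of the regret as in [3].

## VI. Conclusion

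For i.i.d. rounds, known independent blocks of PoIs, and a unique best set, tuned FEL-HS attains the regret coefficient $C^*$. This coefficient is optimal among consistent policies for independent sellers with $q_K<1$, and it can be arbitrarily smaller than the scalar one. The finite-time bound holds for all numbers of sellers, selections, and rounds.

Two limitations remain. The remainder has the large factor $L^4\epsilon^{-18}$. In growing markets, optimality is proved in the worst case over the good sellers, rather than for every quality profile.

## References

[1] B. An, M. Xiao, A. Liu, X. Xie, and X. Zhou, "Crowdsensing data trading based on combinatorial multi-armed bandit and Stackelberg game," in *IEEE ICDE*, 2021.

[2] B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, and B. Eriksson, "Matroid bandits: Fast combinatorial optimization with learning," in *UAI*, 2014.

[3] J. Zimmert, H. Luo, and C.-Y. Wei, "Beating stochastic and adversarial semi-bandits optimally and simultaneously," in *ICML*, 2019.

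[4] V. Anantharam, P. Varaiya, and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I," *IEEE Trans. Autom. Control*, 1987.

[5] J. Komiyama, J. Honda, and H. Nakagawa, "Optimal regret analysis of Thompson sampling in stochastic multi-armed bandit problem with multiple plays," in *ICML*, 2015.

[6] A. Luedtke, E. Kaufmann, and A. Chambaz, "Asymptotically optimal algorithms for budgeted multiple play bandits," *Mach. Learn.*, 2019.

[7] J. Honda and A. Takemura, "An asymptotically optimal bandit algorithm for bounded support models," in *COLT*, 2010.

[8] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

[9] "Finite structural queries for asymptotically optimal matroid semi-bandits," arXiv:2612.34328, 2026.

[10] Z. Ye, R. Wang, X. Liu, and S. Li, "Near-optimal regret for efficient stochastic combinatorial semi-bandits," arXiv:2508.06247, 2025.

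[11] B. Chen, J. Lee, C. Kim, and J. Honda, "A further efficient algorithm with best-of-both-worlds guarantees for $m$-set semi-bandit problem," arXiv:2603.11764, 2026.

[12] A. Burnetas and M. Katehakis, "Optimal adaptive policies for sequential allocation problems," *Adv. Appl. Math.*, 1996.

[13] B. Van Parys and N. Golrezaei, "Optimal learning for structured bandits," *Manage. Sci.*, 2024.

[14] "Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values," arXiv:2612.15875, 2026.

[15] A. Verma and M. K. Hanawal, "Stochastic multi-armed bandits with control variates," in *NeurIPS*, 2021.

[16] T. Lattimore, "Refining the confidence level for optimistic bandit strategies," *J. Mach. Learn. Res.*, 2018.

[17] A. Garivier, H. Hadiji, P. Ménard, and G. Stoltz, "KL-UCB-Switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints," *J. Mach. Learn. Res.*, 2022.

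[18] O. Cappé, A. Garivier, O.-A. Maillard, R. Munos, and G. Stoltz, "Kullback–Leibler upper confidence bounds for optimal sequential allocation," *Ann. Statist.*, 2013.

[19] J. Qin and J. Lawless, "Empirical likelihood and general estimating equations," *Ann. Statist.*, 1994.

[20] A. Garivier and E. Moulines, "On upper-confidence bound policies for non-stationary bandit problems," arXiv:0805.3415, 2008.

[21] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, 1970.

[22] A. Blum and A. Kalai, "Universal portfolios with and without transaction costs," *Mach. Learn.*, 1999.
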